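# HONEST CONFIDENCE BANDS FOR CONDITIONAL QUANTILE FUNCTIONS WHEN THE LOCATION-SCALE MODEL MAY BE WRONG

Claude

*Autonomous unpublished manuscript*

We determine how narrow a confidence band for conditional quantiles can be when the data lie within distance $\Delta$ of a smooth location-scale model, but coverage may not rely on that model. The band must contain the quantile curve, over a range of levels, at most covariate values. It must do so under every law with $\beta$-Hölder quantile curves, $\beta>d/2$, and a design density on $[0,1]^d$ bounded above and below. For $\Delta=0$, and for $\Delta$ a power of the sample size below the model-free estimation rate, we find the optimal width up to logarithmic factors. Its exponent is piecewise linear with infinitely many pieces, and it is attained without knowledge of $\Delta$. For a single quantile, with smooth conditional densities and $\Delta$ above the first-stage error and the testing rate, the optimal width is instead a constant multiple of $\Delta$. Away from a sequence of thresholds, we find this constant exactly. The results cover central quantiles and intermediate quantiles of Pareto-type tails.

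## 1. INTRODUCTION

In the nonparametric location-scale model

$$Y=m(X)+\sigma(X)\epsilon,\qquad \epsilon\text{ independent of }X, \tag{1}$$

two functions of $x$ and one error distribution determine all conditional quantiles. Fang, Li, and Yan (2021) estimate $m$ and $\sigma$ by mean regressions and combine them with the empirical quantiles of the residuals. Their quantile curves never cross, and their bootstrap bands are uniform in the quantile index.

Those authors also point out that (1) may be false. Following Racine and Li (2017), they recommend a pretest. In their simulations the pretest protects against severe violations, and their estimator still does well under mild ones. Their coverage theory, however, assumes (1), and inference after a pretest can fail badly (Leeb and Pötscher, 2005). This leaves a basic question. If the model is only approximately true, and must be checked on the data, how much of its precision can be reported?

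At a prescribed covariate value, the model cannot improve the rate, because a narrow violation goes undetected (Low, 1997; see Remark 3.3). We therefore keep uniformity in the quantile index but average over the covariate. A band is called honest if the expected fraction of covariate values at which it misses any part of the quantile curve is asymptotically at most $\alpha$, uniformly over a class that does not impose (1).

Consider one covariate, central quantiles, and $m$ and $\sigma$ with two bounded derivatives. Require honesty whenever the quantile curves are Lipschitz in $x$, so that the usual model-free rate is $n^{-1/3}$. Suppose that the true quantiles are within $\Delta=n^{-\rho}$ of a regular model (1), where $\rho>1/3$. We prove that the optimal width, up to logarithmic factors, is $n^{-\gamma(\rho)}$, where

$$\gamma(\rho)=\min_{k=2,4,6,\ldots}\frac{k+(k-1)(k-2)\rho}{k^2+1}. \tag{2}$$

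Thus the model's own rate $n^{-2/5}$ can be reported honestly if and only if $\rho\ge 7/15$. A violation of size $n^{-2/5}$ leaves the rate of the point estimator unchanged, yet it forces every honest band to widen to $n^{-32/85}$.

For a single quantile and smooth conditional densities, the answer is different. In the same example, with $\alpha=0.05$, the optimal half-width is asymptotically the following multiple of $\sigma(x)\Delta$:

| Range of $\rho$ | $(4/11,\,2/5)$ | $(6/17,\,4/11)$ | $(8/23,\,6/17)$ |
|---|---|---|---|
| Optimal multiple | $3.162\ldots$ | $1.442\ldots$ | $1.189\ldots$ |

The steps continue indefinitely, and the multiple decreases to one as $\rho\downarrow1/3$. Our general theorems also show how far into the tail the model can be certified. If all curves have two derivatives and (1) holds exactly, the relative accuracy $n^{-2/5}$ survives down to tail probability $n^{-1/10}$ and no further.

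Average coverage goes back to Wahba (1983). Related criteria are studied by Hall and Horowitz (2013) and Cai, Low, and Ma (2014). At $\Delta=0$, our exponent is the familiar testing exponent of Ingster and Suslina (2003). It also governs adaptive confidence sets (Robins and van der Vaart, 2006; Cai et al., 2014) and has a counterpart in the hold-out intervals of Lee and Barber (2021). Tests of (1) itself are given by Einmahl and Van Keilegom (2008) and Birke, Neumeyer, and Volgushev (2017).

Our main tools, unbiased estimation of even powers and lower bounds from priors with matching moments, come from Lepski, Nemirovski, and Spokoiny (1999). The thresholds in the table are their exponents for estimating even $L_k$ norms. Testing an approximate null hypothesis is studied by Ingster (2001), Canonne, Jain, Kamath, and Li (2022), and Kania, Manole, Wasserman, and Balakrishnan (2025). Armstrong, Kolesár, and Plagborg-Møller (2022) obtain average coverage by bounding noncoverage subject to estimated moments. To our knowledge, the exponent (2), its general form, and the exact optimal constants are new. The exponent arises because a violation can occupy a different short range of quantile levels at each covariate value.

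Section 2 constructs the band, and Section 3 establishes its honesty and optimality. Section 4 treats a single quantile. Section 5 discusses the scope of the results, and the Appendix contains all proofs.

## 2. METHODOLOGY

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbf R$. To treat central and tail quantiles together, fix $\lambda\in[0,1)$, $\nu>4$, and $\kappa\in(0,1/6)$, and put

$$p=n^{-\lambda},\qquad N=np,\qquad a=p^{-1/\nu},\qquad \tau(u)=1-p+pu .$$

Let $q_u(x)=\inf\{y:P(Y\le y\mid X=x)\ge\tau(u)\}$. The target is $q_u(x)$ for $u\in\mathcal U=[3\kappa,1-3\kappa]$. The central case is $\lambda=0$, where $p=a=1$, $N=n$, and $\tau(u)=u$. When $\lambda>0$, $N$ is the effective sample size, and $a$ is the order of the quantiles under a tail of index $\nu$.

Let $\Sigma(\beta,L)$ be the functions on $[0,1]^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Throughout, $d/2<\beta\le s$, $L\ge1$, and $\alpha\in(0,1/2)$ are fixed. Write

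$$\Lambda=\log n,\qquad \delta_n=(\Lambda/n)^{s/(2s+d)},\qquad Pg=E[g(X,Y)].$$

Split the sample into three parts whose sizes differ by at most one.

**Step 1.** From the first part, estimate the conditional mean and standard deviation by $\hat m,\hat\sigma\in\Sigma(s,L)$, with $\hat\sigma\ge1/L$. Any estimators with the properties in Lemma A.1 may be used. Let $\hat Q(u)$ be the empirical $\tau(u)$-quantile of the residuals $(Y_i-\hat m(X_i))/(a\hat\sigma(X_i))$ in the second part. Set

$$\hat q_u(x)=\hat m(x)+a\hat\sigma(x)\hat Q(u).$$

This is the construction of Fang et al. (2021), with sample splitting.

**Step 2.** Consider each $b\in\{1,1/2,1/4,\ldots\}$ with $b^\beta\ge N^{-2\beta/(4\beta+d)}$. Partition $[0,1]^d$ into $M=b^{-d}$ cubic *cells* $B$ of side $b$, and define

$$g_{B,u}(x,y)=\frac Mp\mathbf 1(x\in B)\{\mathbf 1(y\le\hat q_u(x))-\tau(u)\}.$$

For each $K\in\{1,2,4,\ldots\}$ with $K<b^{-\beta}$, divide $[2\kappa,1-2\kappa]$ into $K$ equal intervals. Form the *family* of $KM$ functions

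$$g_{B,(u+u')/2}-\tfrac12(g_{B,u}+g_{B,u'}),$$

one for each cell $B$ and each interval $[u,u']$. Add the two families $\{g_{B,2\kappa}\}_B$ and $\{g_{B,1-2\kappa}\}_B$, for which $K=1$. Since $\tau$ is affine and the fitted curves do not cross, the functions within any family have disjoint supports.

**Step 3.** Draw $n^*$ from the Poisson law with mean $n_0=n/4$. Let $Z_1,\ldots,Z_{n^*}$ be the first $n^*$ observations of the third part. For a family $\mathcal G$ and an integer $k\ge1$, compute

$$\hat S_k=\frac1{Mn_0^k}\sum_{g\in\mathcal G}\ \sum_{i_1,\ldots,i_k\text{ distinct}}g(Z_{i_1})\cdots g(Z_{i_k}),\qquad 
\hat v=\frac2{n_0^2}\max_{g\in\mathcal G}\Big\{\sum_ig(Z_i)^2+\Lambda^2\|g\|_\infty^2\Big\}.$$

The statistic $\hat S_k$ estimates $S_k=M^{-1}\sum_{g\in\mathcal G}(Pg)^k$. Put

$$\hat\zeta_k=\Lambda^3\hat v^{1/2}(K/M)^{1/(2k)},\qquad 
\hat R_k=\max\{(2\hat S_k)_+^{1/k},\hat\zeta_k\},\qquad 
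\hat R(\mathcal G)=\min_{k\text{ even},\ 2\le k\le\Lambda}\hat R_k .$$

**Step 4.** Summing over the families attached to $b$, let

$$\hat w=\Lambda^2\min_b\Big\{b^\beta+\sum_{\mathcal G}\hat R(\mathcal G)\Big\}.$$

If $\hat w>\kappa$, or if the third part has fewer than $n^*$ observations, put $\hat c=\infty$. Otherwise, put

$$\hat c=a\sup_{u\in\mathcal U}\Big[2L\{\hat Q(u+\hat w)-\hat Q(u-\hat w)\}+(1+|\hat Q(u)|)\hat w\Big].$$

The band is $[\hat q_u(x)-\hat c,\ \hat q_u(x)+\hat c]$.

**Remark 2.1.** The inner sum in $\hat S_k$ is $k!$ times an elementary symmetric polynomial, which can be updated one observation at a time. Given the residuals, Steps 2–4 take $n(\log n)^{O(1)}$ arithmetic operations.

## 3. ASYMPTOTIC THEORY

The first assumption defines the class on which coverage is required. The other two define classes on which width is measured.

**Assumption 3.1 (class $\mathcal P$).** (i) $X$ has a density between $1/L$ and $L$; (ii) $q_u/a\in\Sigma(\beta,L)$ for every $u\in\mathcal U$.

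**Assumption 3.2 (class $\mathcal P(\Delta)$).** Assumption 3.1 holds, and:

(i) The conditional mean $m$ and standard deviation $\sigma$ belong to $\Sigma(s,L)$, with $\sigma\ge1/L$. The error $\epsilon=(Y-m(X))/\sigma(X)$ satisfies $E[\epsilon^4\mid X]\le L$.

(ii) Write $q_u(x)=m(x)+a\sigma(x)Q(u|x)$. There is a function $Q_0$ on $[\kappa,1-\kappa]$, with $|Q_0|\le L$, $1/L\le Q_0'\le L$, and $|Q_0''|\le L$, such that

$$|Q(u|x)-Q_0(u)|\le\Delta\quad\text{for all }x\text{ and all }u\in[\kappa,1-\kappa].$$

**Assumption 3.3 (class $\mathcal P^\circ(\Delta)$).** Assumption 3.2 holds, and $|\partial_u^2Q(u|x)|\le L$ for all $x$ and all $u\in[\kappa,1-\kappa]$.

Assumption 3.1 requires neither moments nor a density of $Y$. Assumption 3.2 lets the error law depend on $x$, and $\Delta$ bounds this dependence at the relevant quantiles.

A *band* is a measurable, possibly randomized, collection of intervals $\mathcal C_u(x)$. It is *honest* if

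$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}E\big[\operatorname{Leb}\{x:q_u(x)\notin\mathcal C_u(x)\text{ for some }u\in\mathcal U\}\big]\le\alpha. \tag{3}$$

With the convention $0^0=1$, define

$$D_k=2k+(k-1)d/\beta+(k-1)(k-2),\qquad 
w_k(\Delta)=\{N^{-k}\Delta^{(k-1)(k-2)}\}^{1/D_k},$$

$$W(\Delta)=\sup_{k=2,4,\ldots}w_k(\Delta),\qquad r_n(\Delta)=W(\Delta)+n^{-s/(2s+d)}. \tag{4}$$

Also let $\rho_k=k\beta/\{2k\beta+(k-1)d\}$. These exponents decrease to $\rho_\infty=\beta/(2\beta+d)$, and $N^{-\rho_\infty}$ is the usual model-free rate.

**THEOREM 3.1.** *For the band of Section 2, the expectation in (3) is $O(1/\log n)$, uniformly over $\mathcal P$.*

**THEOREM 3.2.** *There is a constant $C$ such that, uniformly over $0\le\Delta\le N^{-\rho_\infty}$ and $P\in\mathcal P(\Delta)$,*

$$P\{\hat c\le C(\log n)^7\,a\,r_n(\Delta)\}\to1 .$$

**THEOREM 3.3.** *Let $L$ be sufficiently large, depending on $\kappa$ and $\nu$. Suppose that $\Delta=0$, or that $\Delta=N^{-\rho}$ for a fixed $\rho>\rho_\infty$. If $\omega_n=o(r_n(\Delta))$, then every honest band satisfies*

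$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P(\Delta)}P\{\text{every }\mathcal C_u(x)\text{ has half-width at most }a\omega_n\}\le2\alpha .$$

*If $\beta\ge d$, the same holds with $\mathcal P^\circ(\Delta)$ in place of $\mathcal P(\Delta)$.*

Hence $a\,r_n(\Delta)$ is the optimal half-width, up to logarithmic factors. To see its shape, write $w_k(N^{-\rho})=N^{-\gamma_k(\rho)}$. Then

$$\gamma_k(\rho)=\frac{\{2k+(k-1)d/\beta\}\rho_k+(k-1)(k-2)\rho}{D_k} \tag{5}$$

is a weighted average of $\rho_k$ and $\rho$, and it tends to $\rho$ as $k\to\infty$. For $\rho>\rho_\infty$, the minimum over even $k$ is therefore attained and is strictly less than $\rho$. A minimizer has $\rho_k<\rho$, so it tends to infinity as $\rho\downarrow\rho_\infty$. This gives infinitely many linear pieces. Formula (2) is the case $d=\beta=1$, $s=2$, $\lambda=0$.

Since $W(0)=N^{-\rho_2}$, we obtain the following.

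**COROLLARY 3.1.** *For $L$ as in Theorem 3.3, an honest band can have half-width $a\,n^{-s/(2s+d)}(\log n)^{O(1)}$, with probability tending to one uniformly over $\mathcal P(0)$, if and only if*

$$(1-\lambda)\frac{2\beta}{4\beta+d}\ge\frac s{2s+d}.$$

*For central quantiles, this means $\beta\ge s/2$. For $\beta=s$, it means $p\ge n^{-d/(4s+2d)}$.*

**Remark 3.1.** The theorems describe what a pretest can achieve. Given a desired half-width $c_n$, report $\hat q_u(x)\pm c_n$ when $\hat c\le c_n$, and any honest band otherwise. By Theorem 3.1, the combined rule is honest. By Theorem 3.2, it accepts throughout $\mathcal P(\Delta)$, with probability tending to one, if $c_n\ge C\Lambda^7a\,r_n(\Delta)$. If $c_n=o(a\,r_n(\Delta))$, Theorem 3.3 bounds the worst-case acceptance probability of every honest rule by $2\alpha+o(1)$.

**Remark 3.2.** An informal explanation of (4) is as follows. A violation of height $w$ can change across $M\asymp w^{-d/\beta}$ cells. In each cell, let it occupy one of $K$ ranges of quantile levels. If $K\asymp(w/\Delta)^{k-2}$, permitted deviations of height $\Delta$ can reproduce its first $k-1$ moments. The $k$th moment is undetectable when $N^kw^{2k}(K/M)^{k-1}$ is small, that is, when $w\ll w_k(\Delta)$.

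**Remark 3.3.** Averaging over $x$ is essential. In construction (B.3) below, take $K=1$ and perturb only one cube, centered at a prescribed interior point. If $w=o(N^{-\rho_\infty})$, the sample laws with coefficients $-1$, $0$, and $1$ merge in total variation. Coverage at that point therefore rules out half-width $o(aN^{-\rho_\infty})$, even at an exact location-scale law.

## 4. INFERENCE FOR A SINGLE QUANTILE

Fix $u_0\in\mathcal U$. A band is *honest at $u_0$* if (3) holds with $\{u_0\}$ in place of $\mathcal U$ in the coverage event. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell\ge1$, and put

$$C_\ell(\alpha)=\cosh\Big\{\frac1\ell\operatorname{arccosh}\frac1{\sqrt{2\alpha}}\Big\}.$$

This is the solution $c>1$ of $2\alpha T_\ell(c)^2=1$.

### 4.1. Pretest Algorithm

Here the tolerance $\Delta$ and a constant $c>C_\ell(\alpha)$ are given. Choose $c'\in(C_\ell(\alpha),c)$, and let

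$$\Psi(\theta)=\frac{T_\ell(\theta)^2}{2T_\ell(c')^2}.$$

Since $\Psi(1)<\alpha$, there is $\iota>0$ with $c'+4\iota<c$ and $\Psi(1+2\iota)<\alpha-2\iota$. Fix a sufficiently large integer $I$, with $\iota I\ge2c'+2\iota$.

**Step 1.** Compute $\hat m$, $\hat\sigma$, and $\hat Q$ as before. Let $\hat Q'$ be $\Lambda\{\hat Q(u_0+1/\Lambda)-\hat Q(u_0-1/\Lambda)\}/2$, truncated to $[1/L,L]$. Use dyadic cells with $b^\beta\asymp\Delta/\Lambda$, and let $\hat p_B$ be the fraction of the second part that falls in $B$. For $|i|\le2I$, put $t_i=\hat Q(u_0)+i\iota\Delta$ and

$$h_{B,i}(x,y)=\frac{\hat Q'\,\mathbf 1(x\in B)}{p\Delta\hat p_B}\big\{\tau(u_0)-\mathbf 1\big(y\le\hat m(x)+a\hat\sigma(x)t_i\big)\big\},\qquad \theta_{B,i}=Ph_{B,i}.$$

**Step 2.** Apply Step 3 of Section 2, with $K=1$, to the families $\{h_{B,i}\}_B$ and $\{h_{B,i}-h_{B,j}\}_B$. Linear combinations of the $\hat S_k$ estimate averages over cells of polynomials in $\theta_{B,i}$ or in $\theta_{B,i}-\theta_{B,j}$. Accept if all these statistics are defined, $|\hat Q(u_0)|\le2L$, every $\hat v$ is at most $\Lambda M/(N\Delta^2)$, and some $|j|\le I$ meets both of the following conditions:

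(a) The estimate of $M^{-1}\sum_B\Psi(\theta_{B,j})$ is at most $\alpha-\iota$.

(b) For each $i\ne j$, the estimate of $M^{-1}\sum_B\{\theta_{B,i}-\theta_{B,j}+(i-j)\iota\}^2$ is at most $\iota^3/(16I)$.

**Step 3.** On rejection, report the band of Section 2. On acceptance, take the first such $j$ and draw an independent $V$, uniform on $[-h,h]$ with $h=1/\{2\Psi'(c')\}$. Report the interval with endpoints

$$\hat m(x)+a\hat\sigma(x)\{t_j+\Delta V\pm(c'+3\iota)\Delta\}.$$

### 4.2. Pretest Theory

**THEOREM 4.1.** *Let $L$ be as in Theorem 3.3. Let $\Delta=N^{-\rho}$, where $\rho_{2\ell+2}<\rho<\rho_{2\ell}$ for an integer $\ell\ge1$, and suppose that $\delta_n=o(\Delta)$.*

*(i) If $c>C_\ell(\alpha)$, the band of Section 4.1 is honest at $u_0$. With probability tending to one uniformly over $\mathcal P^\circ(\Delta)$, its half-width is at most $c\,a\sigma(x)\Delta$ for all $x$.*

*(ii) If $c<C_\ell(\alpha)$, no band has both properties.*

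**Remark 4.1.** When $\beta\ge d$, Theorems 3.3 and 4.1 apply to the same classes. Relative to the tolerance $\Delta$, honesty then costs a constant factor for one quantile and a power of $n$ for the quantile curve.

**Remark 4.2.** The shift $V$ halves the polynomial bound on noncoverage that a fixed center would give. Ramdas and Manole (2023) use randomization in a similar way to sharpen Markov's inequality. Part (ii) includes randomized bands.

## 5. CONCLUSION

The location-scale model can shorten quantile bands by a power of the sample size without being assumed. The attainable gain depends on the size of the misspecification through (4), and covering a whole quantile curve can cost polynomially more than covering one quantile.

The guarantee averages over covariate values, so it does not imply coverage at a prescribed one. The parameters $\beta$, $s$, $L$, and the tail unit $a$ are treated as known. Our logarithmic factors are conservative and would need refinement for practical use. The case $\beta\le d/2$ and the threshold values $\rho=\rho_{2\ell}$ in Theorem 4.1 are not covered.

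## APPENDIX

Constants $C$ depend only on fixed parameters, and $n$ is sufficiently large. The third part of the sample is too short with exponentially small probability. We may therefore treat $Z_1,\ldots,Z_{n^*}$ as a Poisson process with intensity $n_0P$, independent of the first two parts. For a Poisson process with finite intensity $\mu$ and a bounded function $f$,

$$E\prod_i\{1+f(Z_i)\}=\exp\int f\,d\mu. \tag{A.1}$$

Conditionally on the first part, define

$$H_x(t)=p^{-1}\big[P\{Y\le\hat m(x)+a\hat\sigma(x)t\mid X=x\}-1+p\big].$$

By the definition of a quantile,

$$H_x(t)\ge u\iff q_u(x)\le\hat m(x)+a\hat\sigma(x)t. \tag{A.2}$$

### A. Auxiliary Lemmas

**LEMMA A.1.** *There are estimators $\hat m,\hat\sigma$ that always lie in $\Sigma(s,L)$, with $\hat\sigma\ge1/L$, and that satisfy $\|\hat m-m\|_\infty+\|\hat\sigma-\sigma\|_\infty\le C\delta_n$ with probability tending to one, uniformly under Assumptions 3.1(i) and 3.2(i).*

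**Proof.** We use the median device of Nemirovsky and Yudin (1983). Both $Y$ and $Y^2$ have regression functions in $\Sigma(s,C)$ and bounded conditional variances. Split the first part into $\lceil16\Lambda\rceil$ groups, and partition the domain into cubes of side comparable to $\delta_n^{1/s}$. For each group and cube, fit a polynomial of degree $\lceil s\rceil-1$ by least squares.

Each fit uses of order $\delta_n^{-2}$ observations. With probability tending to one, its rescaled Gram matrix has smallest eigenvalue bounded away from zero. Taylor's theorem and Chebyshev's inequality then bound its uniform error on the cube by $C\delta_n$, with probability at least $3/4$. By Hoeffding's inequality, a majority of the groups succeed on a given cube with probability at least $1-n^{-2}$.

The pointwise medians $\tilde m$ and $\tilde m_2$ therefore have uniform error at most $C\delta_n$ with probability tending to one. So does $\tilde\sigma=(\tilde m_2-\tilde m^2)_+^{1/2}$, because $\sigma\ge1/L$. Replace $\tilde m$ and $\tilde\sigma$ by nearest elements, in supremum norm, of finite $n^{-1}$-nets of the required classes. □

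**LEMMA A.2.** *Let $\mathcal G$ consist of $KM$ bounded functions with disjoint supports. Put*

$$v=\max_gPg^2/n_0,\qquad \zeta_k=\Lambda^3v^{1/2}(K/M)^{1/(2k)},\qquad A_k=M^{-1}\sum_g|Pg|^k .$$

*For $1\le k\le\Lambda$,*

$$E\hat S_k=S_k,\qquad \operatorname{Var}(\hat S_k)\le2\Lambda^{-4}\max(A_k,\zeta_k^k)^2 .$$

*Moreover, $v\le\hat v\le4v+4\Lambda^2\max_g\|g\|_\infty^2/n_0^2$ with probability at least $1-2KMe^{-\Lambda^2}$.*

**Proof.** Write $M\hat S_k=\sum_gU_k(g)$. The summands are independent because the supports are disjoint. Their generating function is $\sum_kt^kU_k(g)/k!=\prod_i\{1+tg(Z_i)/n_0\}$. Apply (A.1) to this product and to the product of two such expressions. Comparing coefficients gives $EU_k(g)=(Pg)^k$ and

$$\operatorname{Var}U_k(g)=\sum_{j=1}^k\binom kj^2j!\,(Pg^2/n_0)^j(Pg)^{2k-2j}\le\sum_{j=1}^k\binom kj(kv)^j(Pg)^{2k-2j}.$$

Let $\bar S=M\max(A_k,\zeta_k^k)$. Since $\sum_g(Pg)^{2k}\le\bar S^2$, Hölder's inequality gives

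$$\sum_g(Pg)^{2k-2j}\le\bar S^{2-2j/k}(KM)^{j/k}.$$

The definition of $\zeta_k$ gives $v(KM)^{1/k}\le\Lambda^{-6}\bar S^{2/k}$. Consequently,

$$\operatorname{Var}(M\hat S_k)\le\bar S^2\{(1+k\Lambda^{-6})^k-1\}\le2\Lambda^{-4}\bar S^2 .$$

For the last claim, take $g\ne0$ and let $G=\sum_ig(Z_i)^2/\|g\|_\infty^2$. By (A.1), $Ee^{-G}\le e^{-EG/2}$ and $Ee^G\le e^{2EG}$. Hence $EG/2-\Lambda^2\le G\le2EG+\Lambda^2$, except with probability $2e^{-\Lambda^2}$. Take a union bound over $g$. □

**LEMMA A.3.** *Let $f\in\Sigma(\beta,L')$, and consider dyadic cells of side $b$.*

*(i) There are a power of two $J$ and a constant $C$, depending only on $\beta$ and $d$, with the following property. If each cell in a cube of $J^d$ cells contains a point where $|f|\le\omega$, then $|f|\le2\omega+CL'b^\beta$ on that cube.*

*(ii) Fix $L'$. If $t\to0$ and $b^\beta/t\to0$, the total volume of the cells that meet both $\{f\le0\}$ and $\{f>t\}$ tends to zero, uniformly in $f$.*

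**Proof.** On a cube of $J^d$ cells, $f$ is within $CL'(Jb)^\beta$ of a polynomial $f_0$ of degree less than $\lceil\beta\rceil$. By equivalence of norms, the oscillation of any such polynomial on one cell is at most $C/J$ times its supremum norm on the cube. For (i), choose $J\ge2C$. The supremum norm of $f_0$ is then at most twice its largest absolute value at the given points.

For (ii), let $J\to\infty$ through powers of two, so slowly that the approximation error is at most $t/3$. A cell of the stated kind contains a zero of the nonzero polynomial $f_1=f_0-t/2$. It therefore lies in $\{|f_1|\le C\|f_1\|_\infty/J\}$. The relative volume of this set tends to zero uniformly. Indeed, after rescaling, the polynomials of norm one form a compact set, and each has a zero set of measure zero. □

**LEMMA A.4.** *Put $\Delta'=\Delta+\Lambda N^{-1/2}$ and $e_x(u)=H_x(\hat Q(u))-u$. With probability tending to one, uniformly over $\Delta\le N^{-\rho_\infty}$ and $P\in\mathcal P(\Delta)$, the following hold for all $x$ and all $u,u'\in[2\kappa,1-2\kappa]$:*

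$$|\hat Q(u)-Q_0(u)|+|e_x(u)|\le C(\Delta'+\delta_n),\qquad 
|e_x(u)-e_x(u')|\le C(\Delta'+\delta_n|u-u'|).$$

**Proof.** Work on the event of Lemma A.1. Let $F_0=Q_0^{-1}$ and $\mathcal I=Q_0([3\kappa/2,1-3\kappa/2])$. For $t\in\mathcal I$, put

$$t_x=\frac{\hat m(x)-m(x)}{a\sigma(x)}+\frac{\hat\sigma(x)}{\sigma(x)}t,\qquad \Gamma_x(t)=F_0(t_x)-F_0(t).$$

Then $|\Gamma_x|+|\Gamma_x'|\le C\delta_n$ on $\mathcal I$. By (A.2), $H_x(t)\ge u$ if and only if $Q(u|x)\le t_x$. Assumption 3.2(ii) therefore gives

$$|H_x(t)-F_0(t)-\Gamma_x(t)|\le L\Delta. \tag{A.3}$$

Let $\bar\Gamma=E\Gamma_X$, the expectation being over $X$ alone. The function $\tilde H=F_0+\bar\Gamma$ has derivative between $1/C$ and $C$.

Let $\hat H$ be the empirical version of $EH_X$ from the second part. For $t\in\mathcal I$, a residual exceeds $t$ with probability at most $p$. By Bernstein's inequality, $|\hat H-EH_X|\le\Lambda N^{-1/2}$ on a grid of mesh at most $1/n$ in $\mathcal I$, with probability tending to one. Monotonicity and (A.3) then give $|\hat H-\tilde H|\le C\Delta'$ throughout $\mathcal I$.

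It follows that $\hat Q(u)\in\mathcal I$ and $|\tilde H(\hat Q(u))-u|\le C\Delta'$. This proves the bound on $\hat Q-Q_0$. It also gives

$$|\hat Q(u)-\hat Q(u')|\le C(|u-u'|+\Delta'),\qquad e_x(u)=(\Gamma_x-\bar\Gamma)(\hat Q(u))+O(\Delta'),$$

from which the other bounds follow. □

**LEMMA A.5.** *Let $\ell\ge1$ and $c>1$. There are symmetric laws $\Pi_0$ and $\Pi_1$ whose moments agree through order $2\ell+1$, such that $\Pi_0$ is supported on $[-1/c,1/c]$, while $\Pi_1$ has mass $1/\{2T_\ell(c)^2\}$ at each of $\pm1$ and its remaining mass on $[-1/c,1/c]$. Their moments of any order differ by at most $2c^{-2\ell}$.*

**Proof.** Let $x_i=\cos\{i\pi/(2\ell)\}$ for $0\le i\le2\ell$. Lagrange interpolation gives

$$f(c)=\sum_i(-1)^il_if(x_i),\qquad l_i>0,$$

for every polynomial $f$ of degree at most $2\ell$. Thus the measure with mass $l_i$ at each even-indexed $x_i$ has the same moments, through order $2\ell$, as the measure with mass one at $c$ and mass $l_i$ at each odd-indexed $x_i$.

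The polynomial $T_\ell^2$ equals one at the even-indexed nodes and zero at the others. Hence the common total mass is $T_\ell(c)^2$. Normalize both measures, symmetrize them, and rescale by $1/c$. The last claim follows from $T_\ell(c)\ge c^\ell$. □

**LEMMA A.6.** *Let $\mu$ be a finite measure. Suppose that $|g|\le1/2$, $\int g\,d\mu=0$, and $\int g^2d\mu\le\eta^2\le1$. Let $\Pi_0,\Pi_1$ be symmetric laws on $[-1,1]$ whose moments agree below order $k$ and differ by at most $\varrho$ at every order. Let $\mathbb P_i$ be the law of a Poisson process with intensity $(1+zg)\mu$, where $z\sim\Pi_i$. Then*

$$\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le e^6\varrho^2\eta^{2k}.$$

**Proof.** Relative to intensity $\mu$, the likelihood ratios are $\mathcal L_i=\int\prod_j\{1+zg(Z_j)\}\,d\Pi_i(z)$. Symmetry and Jensen's inequality give $\mathcal L_0\ge\exp\{-\sum_jg(Z_j)^2\}$. By (A.1),

$$E\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le\iint e^{c_0+c_1(z+z')+c_2zz'}\,d(\Pi_1-\Pi_0)(z)\,d(\Pi_1-\Pi_0)(z'),$$

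where

$$c_0=\int(e^{g^2}-1)d\mu\le2,\qquad |c_1|=\Big|\int g(e^{g^2}-1)d\mu\Big|\le\eta,\qquad c_2=\int g^2e^{g^2}d\mu\le2\eta^2 .$$

Expand the integrand in powers $z^iz'^j$. Only terms with $i,j\ge k$ contribute. The absolute value of each coefficient is at most $e^2\eta^{i+j}$ times the corresponding coefficient of $e^{z+z'+2zz'}$. The latter coefficients sum to $e^4$. □

### B. Proofs of Main Results

**Proof of Theorem 3.1.** Condition on the first two parts. There are $O(\Lambda^3)$ pairs consisting of a family and an even $k\le\Lambda$. By Lemma A.2 and Chebyshev's inequality, with probability $1-O(1/\Lambda)$ the bounds on $\hat v$ hold and $|\hat S_k-S_k|\le\max(S_k,\zeta_k^k)/2$ for all these pairs. On this event,

$$S_k^{1/k}\le\hat R_k\le2\max(S_k^{1/k},\hat\zeta_k). \tag{B.1}$$

We may assume that $\hat w\le\kappa$. Take the $b$ that attains the minimum in Step 4. Call a cell *bad* if one of its functions, in some family $\mathcal G$, has $|Pg|>\Lambda\hat R(\mathcal G)$. By (B.1) and Markov's inequality, each family makes at most a fraction $\Lambda^{-2}$ of the cells bad. There are $O(\Lambda)$ families, so the bad fraction is $O(1/\Lambda)$.

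Let $B$ be a good cell. The endpoints and midpoints in Step 2 form a grid of mesh at most $b^\beta$. At each bisection, the maximum of $|Pg_{B,u}|$ over the grid increases by at most the largest absolute mean of that cell's functions in the corresponding family. Hence $|Pg_{B,u}|\le\Lambda\sum_{\mathcal G}\hat R(\mathcal G)$ at every grid point. Since $MP(X\in B)\ge1/L$, every grid point satisfies

$$\big|E[H_X(\hat Q(u))\mid X\in B]-u\big|\le L\hat w/\Lambda<\hat w/2. \tag{B.2}$$

Now take any $u\in\mathcal U$. Choose grid points $u_-<u<u_+$ whose distances from $u$ lie between $\hat w/2$ and $\hat w$. By (B.2) and (A.2), $B$ contains a point where $q_u\le\hat q_{u_+}$ and a point where $q_u>\hat q_{u_-}$. The function $f=(q_u-\hat q_u)/a$ is continuous, so $B$ contains a point where

$$|f|\le L\{\hat Q(u+\hat w)-\hat Q(u-\hat w)\}.$$

Moreover, $f\in\Sigma(\beta,C(1+|\hat Q(u)|))$, and $b^\beta\le\hat w/\Lambda^2$.

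Group the cells into cubes of $J^d$ cells. Lemma A.3(i) gives $|q_u-\hat q_u|\le\hat c$ on each cube that has no bad cell. These cubes do not depend on $u$, and the remaining cubes have total volume $O(1/\Lambda)$. □

**Proof of Theorem 3.2.** Work on the events of Lemma A.4 and (B.1). Put $w=W(\Delta')+\delta_n$. Since $w_k(\Delta')\to\Delta'$ as $k\to\infty$, we have $w\ge\Delta'$.

We first compare $w$ with $r_n(\Delta)$. For even $k$,

$$\frac1{\gamma_k(1/2)}=2+\frac{2(k-1)}{k^2-k+2}\,\frac d\beta\le2+\frac d{2\beta}=\frac1{\rho_2}.$$

Thus $W(N^{-1/2})=W(0)$. Also, $W$ is nondecreasing and $W(t\Delta)\le tW(\Delta)$ for $t\ge1$. Since $\Delta'\le2\Lambda\max(\Delta,N^{-1/2})$, it follows that $w\le C\Lambda r_n(\Delta)$. By (5), this bound tends to zero at a polynomial rate.

Choose the dyadic $b$ with $w\le b^\beta<2^\beta w$. It is admissible because $w\ge N^{-\rho_2}$. Its families have $M\le w^{-d/\beta}$ and $K\le1/w$. Because $\beta>d/2$,

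$$MK\le N^{(2\beta+2d)/(4\beta+d)}=o(N/\Lambda^2).$$

Lemma A.4 shows that every function $g$ in such a family satisfies

$$|Pg|\le C(\Delta'+\delta_n/K).$$

It also bounds the conditional probability between adjacent fitted quantiles by $Cp(1/K+\Delta')\le Cp/K$. For the two endpoint families, the conditional second moment of $\mathbf 1(Y\le\hat q_u(X))-\tau(u)$ is at most $Cp$. In all cases $v\le CM/(NK)$. Since $\|g\|_\infty\le M/p$, Lemma A.2 gives $\hat v\le CM/(NK)$.

For each family, take the smallest even $k\ge2$ with $(ew/\Delta')^k\ge K$. Then $k\le\log K+2\le\Lambda$ and $K\ge(w/\Delta')^{k-2}$. The choice of $k$ gives

$$S_k^{1/k}\le CK^{1/k}(\Delta'+\delta_n/K)\le Cw .$$

The lower bound on $K$ gives

$$\Big(\frac{\hat\zeta_k}{C\Lambda^3}\Big)^{2k}\le N^{-k}\Big(\frac MK\Big)^{k-1}\le w^{2k}\Big(\frac{w_k(\Delta')}w\Big)^{D_k}\le w^{2k}.$$

By (B.1), $\hat R(\mathcal G)\le C\Lambda^3w$. Therefore $\hat w\le C\Lambda^6w\le\kappa$. Finally, Lemma A.4 gives

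$$\hat c\le Ca(\hat w+\Delta'+\delta_n)\le C\Lambda^7a\,r_n(\Delta).\qquad\square$$

**Proof of Theorem 3.3.** Both terms of $r_n(\Delta)$ are powers of $n$. It suffices to treat $\omega_n=o(W(\Delta))$ and $\omega_n=o(n^{-s/(2s+d)})$ separately. Let $\mathcal E$ be the event in the theorem.

*A family of laws.* Under $P_*$, let $X$ be uniform, and let $Y$ be an independent Student variable with $\nu$ degrees of freedom, scaled to variance one. Define $F_0(t)=\{P_*(Y\le at)-1+p\}/p$ and $Q_0=F_0^{-1}$. For a constant $c_\nu$,

$$F_0'(t)=c_\nu\{a^{-2}+t^2/(\nu-2)\}^{-(\nu+1)/2}.$$

If $\lambda=0$, then $F_0$ is fixed. Otherwise, $1-F_0$ converges with all derivatives, locally uniformly on $(0,\infty)$, to a multiple of $t^{-\nu}$. On $Q_0([\kappa,1-\kappa])$, every derivative of $F_0$ is therefore bounded, and $F_0'$ is bounded away from zero. Take $L$ large enough that $P_*$ meets all the bounds involving $L$ in Assumptions 3.1–3.3 with $L/2$ in its place.

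Let $\mathcal J\subset Q_0(\mathcal U)$ be an interval of small fixed length, centered at $Q_0(1/2)$. Divide it into $K$ equal blocks. Choose a smooth function $\phi$, supported inside $(0,1)$, such that $|\phi|\le1$, $\phi=1$ near $1/2$, and $\int\phi(t)dt=\int t\phi(t)dt=0$. Let $\phi_j$ be $\phi$ transported affinely to block $j$.

Fix $\iota>0$. Choose a smooth $\psi$ with values in $[0,1]$, supported inside the unit cube, and equal to one on a set of volume at least $1-\iota$. Let $\psi_B$ be its copy on cell $B$.

For $z_{Bj}\in[-1,1]$, keep $X$ uniform and define $P_z(Y\le at\mid X=x)=1-p+pF_z(t|x)$, where

$$F_z(t|x)=F_0(t)-w\sum_{B,j}z_{Bj}\psi_B(x)\phi_j(t). \tag{B.3}$$

Suppose that $Kw\to0$. Then $dP_z/dP_*=1+\sum_{B,j}z_{Bj}g_{Bj}$, where the $g_{Bj}$ have disjoint supports and

$$P_*g_{Bj}=0,\qquad |g_{Bj}|\le CKw\le\tfrac12,\qquad 2nP_*g_{Bj}^2\le\eta^2:=CNKw^2/M .$$

The two vanishing integrals of $\phi$ preserve conditional mean zero and variance one. The conditional fourth moment remains at most $L$.

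To check Assumption 3.1(ii), note that a quantile outside $\mathcal J$ does not move, and a quantile in block $j$ stays in that block. In the latter case, for $x\in B$, write $Q(u|x)=t_0+\xi/K$ with $t_0=Q_0(u)$. Then

$$K\{F_0(t_0+\xi/K)-F_0(t_0)\}=y\,\phi_j(t_0+\xi/K),\qquad y=Kwz_{Bj}\psi_B(x).$$

The left side has derivative in $\xi$ bounded away from zero, and both sides have bounded derivatives of every fixed order. By the implicit function theorem, $\xi$ is a smooth function of small $y$, with bounded derivatives and $\xi(0)=0$.

The $i$th derivatives in $x$ of $Q(u|x)-Q_0(u)$ are consequently $O(wb^{-i})$. This difference vanishes near cell boundaries, so its $\beta$-Hölder norm is $O(wb^{-\beta})$. Take $b^\beta\asymp w$ with a sufficiently large constant. Then every $P_z$ belongs to $\mathcal P$, and $M\asymp w^{-d/\beta}$.

Two further facts follow from (B.3). First, $|Q(u|x)-Q_0(u)|\le Lw\max|z_{Bj}|$. Second, if $Q_0(u_j)$ is the midpoint of block $j$ and $\psi_B(x)=1$, then

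$$Q(u_j|x)=Q_0(u_j+wz_{Bj}). \tag{B.4}$$

*The case $\omega_n=o(W(\Delta))$.* By (5), $W(\Delta)=w_k(\Delta)$ for a fixed even $k=2\ell+2$, with $k=2$ when $\Delta=0$. Abbreviate this quantity to $w_k$, and put

$$w=\max(2L\omega_n,\ w_k/\Lambda)=o(w_k).$$

If $k=2$, take $K=1$, let $\Pi_0$ be the point mass at zero, and let $\Pi_1$ be uniform on $\{-1,1\}$.

If $k>2$, then $w_k/\Delta$ grows polynomially, so $c=Lw/\Delta\to\infty$. Take the laws of Lemma A.5, and put $K=\lceil T_\ell(c)^2\log(1/\iota)\rceil$. Then $K\asymp(w/\Delta)^{k-2}$.

In both cases, the moments of the two laws agree below order $k$ and differ by at most $C/K$ at every order. Among $K$ independent draws from $\Pi_1$, at least one equals $\pm1$ with probability at least $1-\iota$.

For $k>2$, the inequality $w_k\ge w_2$ says that $N^{-2}\le w_k^{4+d/\beta}$. Therefore

$$(w_k/\Delta)^{(k-1)(k-2)}=N^{-k}w_k^{-2k-(k-1)d/\beta}\le w_k^{-(k-1)d/(2\beta)}.$$

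Thus $K\le Cw^{-d/(2\beta)}\le CM^{1/2}$, which is also true for $k=2$. Since $\beta>d/2$, we have $Kw\to0$, as required. Furthermore,

$$\frac MK\eta^{2k}\le CN^kw^{2k}(K/M)^{k-1}\le C(w/w_k)^{D_k}\to0. \tag{B.5}$$

In particular, $\eta\to0$.

Draw the $z_{Bj}$ independently from $\Pi_i$, and let $\mathbb Q_i$ be the resulting law of the $n$ observations. All laws drawn under $\Pi_0$ belong to $\mathcal P(\Delta)$.

If $\beta\ge d$, they also belong to $\mathcal P^\circ(\Delta)$. For $k=2$ the only such law is $P_*$. For $k>2$, the first two derivatives in $t$ of $F_z-F_0$ are $O(K^2\Delta)=O(\Delta/w)=o(1)$.

In a Poisson sample of mean size $2n$, the supports of the $g_{Bj}$ give independent experiments. Lemma A.6 and (B.5) bound the $\chi^2$ divergence between the two mixtures by

$$\exp\{CMK\cdot K^{-2}\eta^{2k}\}-1\to0 .$$

The Poisson sample size does not depend on $z$ and exceeds $n$ with probability tending to one. Hence $\mathbb Q_0$ and $\mathbb Q_1$ merge in total variation.

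Fix $x$ with $\psi_B(x)=1$. Under the prior $\Pi_1$, with probability at least $1-\iota$ there is a first index $j$ with $|z_{Bj}|=1$. Condition on all absolute values and on all the other signs. The two values $z_{Bj}=\pm1$ are equally likely. Their sample laws are within $\eta$ in total variation, by the Hellinger bound.

By (B.4), their quantiles at $(u_j,x)$ differ by at least $2aw/L>2a\omega_n$. On $\mathcal E$, the band misses at least one of the two. The probability of a miss at $x$ is thus at least $\mathbb Q_1(\mathcal E)/2-\iota-\eta$. Integrating over $x$ and using honesty gives

$$\alpha+o(1)\ge\mathbb Q_0(\mathcal E)/2-2\iota .$$

Since $\inf_{\mathcal P(\Delta)}P(\mathcal E)\le\mathbb Q_0(\mathcal E)$ and $\iota$ is arbitrary, this case is proved. The same inequality holds for $\mathcal P^\circ(\Delta)$ when $\beta\ge d$.

*The case $\omega_n=o(n^{-s/(2s+d)})$.* Choose $w$ with $\omega_n=o(w)$ and $w=o(n^{-s/(2s+d)})$. Keep the independent Student error, and put $m=0$ and $\sigma=1+w\sum_Bz_B\psi_B$, with independent uniform signs $z_B$. If $b^s\asymp w$ with a sufficiently large constant, all these laws belong to $\mathcal P^\circ(0)$.

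The Student scale family has finite Fisher information. Changing one sign therefore changes the sample law by at most $C(nb^dw^2)^{1/2}=o(1)$ in total variation. Where $\psi_B=1$, it moves $q_u$ by $2aw|Q_0(u)|$, and $\max_{\mathcal U}|Q_0|$ is bounded away from zero. The preceding two-point argument applies again. □

**Proof of Theorem 4.1(i).** We first show that

$$P(|\theta-V|>c')\le\Psi(\theta)\qquad\text{for all }\theta\in\mathbf R. \tag{B.6}$$

Let $x_*\in[0,1)$ be the largest zero of $T_\ell$. The polynomial $\Psi$ is convex on $[x_*,\infty)$, and its tangent at $c'$ is $1/2+(\theta-c')/(2h)$. This tangent is nonpositive at $x_*$, so $h\le c'-x_*$. For $\theta\ge0$, the probability in (B.6) is exactly the tangent truncated to $[0,1]$. It vanishes on $[0,x_*]$ and is at most $\Psi$ thereafter. Symmetry proves (B.6).

Next, condition on the first two parts. There are finitely many families. If $v\le\hat v\le\Lambda M/(N\Delta^2)$, then for $1\le k\le2\ell$,

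$$\zeta_k^{2k}\le\Lambda^{7k}(N\Delta^2)^{-k}M^{k-1}\to0,$$

because $M\asymp(\Lambda/\Delta)^{d/\beta}$ and $\rho<\rho_k$. By Lemma A.2, outside an event of vanishing probability, the condition on $\hat v$ implies $|\hat S_k-S_k|\le o(1)(1+A_k)$.

Each polynomial $f$ in (a) and (b) is nonnegative and satisfies $|\theta|^k\le C\{1+f(\theta)\}$ for $k\le\deg f$. Hence its average $\bar f$ over cells and the estimate $\hat f$ of that average satisfy

$$|\hat f-\bar f|\le o(1)(1+\bar f). \tag{B.7}$$

*Honesty.* By Theorem 3.1, rejection contributes $o(1)$ to the expected uncovered volume. Suppose that the pretest accepts with index $j$ and that (B.7) holds. Then

$$M^{-1}\sum_B\Psi(\theta_{B,j})\le\alpha-\iota+o(1).$$

Each average in (b) is at most $\iota^3/(8I)$, and there are $4I$ of them. By Markov's inequality, all but a fraction $\iota/2$ of the cells satisfy

$$|\theta_{B,i}-\theta_{B,j}+(i-j)\iota|\le\iota\qquad\text{for every }i. \tag{B.8}$$

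Let $i_+$ be the smallest index with $(i_+-j)\iota>V+c'+\iota$. Let $i_-$ be the largest index with $(i_--j)\iota<V-c'-\iota$. Both lie in $[-2I,2I]$, since $h\le c'$.

If (B.8) holds and $|\theta_{B,j}-V|\le c'$, then $\theta_{B,i_+}<0<\theta_{B,i_-}$. Put $f_i=(q_{u_0}-\hat m)/a-\hat\sigma t_i$, which belongs to $\Sigma(\beta,C)$. By (A.2), the cell contains a point where $f_{i_+}\le0$ and a point where $f_{i_-}>0$.

Apply Lemma A.3(ii) to $f_{i_+}$ and $-f_{i_-}$, with $t=\iota\Delta/L\le\iota\Delta\hat\sigma$. Apart from a set of volume $o(1)$, the band covers $q_{u_0}$ on all such cells. By (B.6), the uncovered volume, averaged over $V$, is at most $\alpha-\iota+\iota/2+o(1)$. This proves honesty.

*Width.* Let $P\in\mathcal P^\circ(\Delta)$. Since $\rho<1/2$ and $\delta_n=o(\Delta)$, Lemma A.4 gives $|\hat Q-Q_0|\le C\Delta$. Consequently $\hat Q'=Q_0'(u_0)+o(1)$. Since $n/M$ grows polynomially, Bernstein's inequality gives $\hat p_B/P(X\in B)\to1$ uniformly in $B$. All of this holds with probability tending to one, uniformly over the class.

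The function $Q(\cdot|x)-Q_0$ is bounded by $\Delta$, and its second derivative is bounded by $2L$. By Taylor's theorem, its first derivative is $O(\sqrt\Delta)$. The mean value theorem and (A.2) now give, uniformly in $B$ and $i$,

$$\theta_{B,i}=\frac{E[Q(u_0|X)\mid X\in B]-t_i}{\Delta}+o(1).$$

The averages in (b) are therefore $o(1)$. For $I$ large enough, some $|j|\le I$ has $|t_j-Q_0(u_0)|\le\iota\Delta$. For this index, $|\theta_{B,j}|\le1+2\iota$, so the average in (a) is at most $\Psi(1+2\iota)<\alpha-2\iota$.

The conditional exceedance probabilities are $O(p)$, so $v\le CM/(N\Delta^2)$. Since $\Lambda^2M=o(N)$, Lemma A.2 gives the same bound for $\hat v$. By (B.7), the pretest accepts with probability tending to one. Its half-width is then $a\hat\sigma(x)(c'+3\iota)\Delta\le c\,a\sigma(x)\Delta$. □

**Proof of Theorem 4.1(ii).** Choose $c_1,c_2$ with $\max(c,1)<c_1<c_2<C_\ell(\alpha)$. Take the laws of Lemma A.5 with parameter $c_2$. Under $\Pi_1$, each of $\pm1$ has mass

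$$\alpha_*=\frac1{2T_\ell(c_2)^2}>\alpha .$$

Use construction (B.3) with $K=1$ and $w=c_1\Delta/Q_0'(u_0)$, now centering $\mathcal J\subset Q_0([\kappa,1-\kappa])$ at $Q_0(u_0)$. Choose the constant $\iota$ in that construction so that $(1-\iota)\alpha_*>\alpha$. Make the fixed length of $\mathcal J$ so small that $Q_0'\le(c_2/c_1)Q_0'(u_0)$ on $F_0(\mathcal J)$.

Under $\Pi_0$, the coefficients are at most $1/c_2$ in absolute value. Hence $|Q(u|x)-Q_0(u)|\le\Delta$. The derivatives in $t$ of the perturbation are $O(\Delta)$, so these laws belong to $\mathcal P^\circ(\Delta)$. All the laws belong to $\mathcal P$ and have $\sigma=1$.

With $k=2\ell+2$,

$$M\eta^{2k}\le CN^k\Delta^{2k+(k-1)d/\beta}\to0,$$

because $\rho>\rho_k$. As before, Lemma A.6 shows that the mixtures $\mathbb Q_0$ and $\mathbb Q_1$ merge in total variation.

Suppose that a band has the width property in (i), and let $\mathcal E$ be the event that its half-width is at most $c\,a\Delta$ everywhere. Then $\mathbb Q_1(\mathcal E)\to1$. Since $\alpha_*$ is constant, the same holds conditionally on $|z_{B1}|=1$, uniformly in $B$.

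Where $\psi_B(x)=1$, (B.4) shows that the quantiles for $z_{B1}=\pm1$ differ by $2c_1a\Delta\{1+o(1)\}$. On $\mathcal E$, the band cannot contain both. Given the other coefficients, the two sample laws are within $\eta=o(1)$ in total variation. The probability of a miss at $x$ is therefore at least $\alpha_*-o(1)$.

The expected uncovered volume under the prior $\Pi_1$ is at least $(1-\iota)\alpha_*-o(1)$. Since $(1-\iota)\alpha_*>\alpha$, the band is not honest at $u_0$. □
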